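# A Splitting Method with Simultaneously Near-Optimal Gradient and Matrix Complexity for Separable Convex Programs with Small Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly constrained separable convex programs whose blocks carry an explicit convex term and a smooth convex term, where each smooth term has at most $d$ variables and a KKT pair with known norm bounds exists. For accuracy $\varepsilon$, the known accelerated bounds are $N_L\sim\varepsilon^{-1/2}$ sweeps of gradient evaluations and $N_A\sim\varepsilon^{-1}$ products with the constraint matrix. For fixed $d\ge2$, we give a method of multipliers with a substitution that needs only $\min\{N_A,N_L\}^{1-2/d}$ sweeps and $N_A$ products, up to factors polylogarithmic in $N_A$, $N_L$ and the number of blocks. Its subproblems are explicit and are separable apart from one scalar constraint. They are solved exactly, and their arithmetic is not counted. For $d\ge3$, we prove a matching lower bound on sweeps for all randomized methods, using problems with one large explicit block. By a classical result, the number of products is also optimal up to logarithmic factors among deterministic methods.

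## 1. Introduction

This paper is concerned with the separable convex program

$$\min\Big\{\Theta(x):=\sum_{i=0}^m f_i(x_i)+\sum_{i=1}^m g_i(x_i)\ \Big|\ Ax:=\sum_{i=0}^m A_ix_i=b\Big\}.\tag{1}$$

Each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper, convex and explicitly known. Set constraints are included in $f_i$. Each $g_i:\mathbb R^{n_i}\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and is available through values and gradients. We assume that $n_i\le d$ for $i\ge1$. The block $x_0$ collects the variables without a smooth term and may have any dimension. Models with a separate loss for each pixel, sample or generating unit have this form.

We also assume that (1) has a KKT pair $(x^*,\lambda^*)$ and that positive bounds

$$\|x^*\|\le R,\qquad 2\|\lambda^*\|\le\Lambda,\qquad \|A\|\le L_A\tag{2}$$

are given. For an accuracy $\varepsilon>0$, put

$$N_A=1+\frac{\Lambda L_AR}{\varepsilon},\qquad N_L=1+\sqrt{\frac{LR^2}{\varepsilon}},\qquad Q=\min\{N_A,N_L\}.\tag{3}$$

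For two blocks, the standard tool is the alternating direction method of multipliers (ADMM) [1, 2]. Its direct extension to more blocks can diverge [3], and a substitution step restores convergence [4]. Chao, Zhao and Liang [5] combined a substitution with linearization of the $g_i$. They proved convergence and an $O(1/t)$ bound on the smallest squared residual among $t$ iterations. One iteration of their method consists of two sweeps of gradient evaluations, some products with $A$ and $A^T$, and operations on explicit data. It is natural to ask how few sweeps and products any such method can use.

Accelerated linearized ADMM needs $O(N_A+N_L)$ iterations [6], and gradient sliding reduces the number of gradients to $O(N_L)$ [7]. The corresponding lower bounds [8] allow the smooth term to couple many variables. For small blocks, disaggregated bundle methods work well in practice [9]. Classical cutting-plane and interior-point methods need about $m$ and $\sqrt m$ sweeps, respectively, for fixed $d$; see [10]. Dong et al. [10] and Ghadiri et al. [11] obtained a nearly linear total number of block evaluations. Their evaluations are made one after another, and their subproblems contain the whole constraint $Ax=b$.

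We show that, for fixed $d\ge2$ and up to polylogarithmic factors, one deterministic method needs only

$$Q^{1-2/d}\ \text{ sweeps}\qquad\text{and}\qquad N_A\ \text{ products}.\tag{4}$$

For $d=3$ this is at most $(LR^2/\varepsilon)^{1/6}$ sweeps in place of $(LR^2/\varepsilon)^{1/2}$. For $d=2$ the number of sweeps is polylogarithmic. For $d\ge3$ we prove that the first bound in (4) is optimal over the class (1), even for randomized methods that know $A$ completely. The second is optimal for deterministic methods by [12].

Several ingredients are borrowed. The gap-reduction phases come from level methods [13]. Entropic barriers of outer approximations were used in [10], and fixed block weights in [11]. We also use Clarkson's reweighting [14], Dudley's approximation of convex bodies [15], and accumulation of multipliers as in dual averaging [16]. The lower bound combines a hidden chain, as in [17], with polynomial designs [18] and secret sharing from linear codes [19].

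Section 2 contains preliminaries. Section 3 states the algorithm and proves its convergence, and Section 4 counts its operations. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean unless indicated. We write $\mathcal L=\log(2mN_AN_L)$, and constants in $O(\cdot)$ depend only on $d$. After adding dummy coordinates, we may assume $n_i=d\ge2$ for $i\ge1$.

### 2.1. Accuracy and Cost

Let $F(x)=\Theta(x)+\Lambda\|Ax-b\|$. We call $x$ an *$\varepsilon$-solution* if $F(x)\le\Theta(x^*)+\varepsilon$. Since $\Theta(x)\ge\Theta(x^*)-\frac\Lambda2\|Ax-b\|$, such a point satisfies

$$|\Theta(x)-\Theta(x^*)|\le\varepsilon,\qquad\|Ax-b\|\le2\varepsilon/\Lambda .$$

In a *sweep*, a method first chooses an order of the blocks $1,\dots,m$, using everything it has seen. It then visits each block once and obtains $g_i$ and $\nabla g_i$ at one point, which may depend on all earlier answers. This includes Jacobi, Gauss–Seidel and randomly permuted sweeps. Our algorithm uses only Jacobi sweeps. A *product* is a multiplication of a vector by $A$ or $A^T$.

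We use three known facts.

**(F1)** If a log-concave probability density has mean $z$, then a convex set that does not have $z$ in its interior has probability at most $1-1/e$ [20].

**(F2)** For a convex body $O$, the conjugate $B$ of $\theta\mapsto\log\int_Oe^{\langle\theta,v\rangle}dv$ is smooth on $\operatorname{int}O$ and is $+\infty$ elsewhere. If $\theta=\nabla B(z)$, then the density on $O$ proportional to $e^{\langle\theta,v\rangle}$ has mean $z$ [21].

**(F3)** For a convex function with an $L'$-Lipschitz gradient on a ball of radius $R'$, the accelerated gradient method has error $O(L'R'^2/k^2)$ after $k$ steps. For an unconstrained strongly convex problem with condition number $\kappa$, it reduces the gradient norm by a factor $\zeta<1$ in $O(\sqrt\kappa\log(2\kappa/\zeta))$ steps [22].

### 2.2. Certificates and Normalization

Let $\mu=\varepsilon/R^2$, $f_i^\mu=f_i+\frac\mu2\|\cdot\|^2$ and $F_\mu=F+\frac\mu2\|\cdot\|^2$. Any point within $\varepsilon/2$ of $\min F_\mu$ in value is an $\varepsilon$-solution. A function symbol without a block index denotes the sum over the blocks.

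A *certificate* consists of a point $\hat x$, a multiplier $\lambda$ with $\|\lambda\|\le\Lambda$, and affine functions $a_i\le g_i$, with $a_0=0$. Its lower bound and gap are

$$\underline F=\min_x\{f^\mu(x)+a(x)-\langle\lambda,Ax-b\rangle\}\le\min F_\mu,\qquad\Gamma=F_\mu(\hat x)-\underline F.\tag{5}$$

Suppose that $\Gamma>\varepsilon/2$. Put $D=\sqrt{8\Gamma/\mu}$ and $\bar A=A/L_A$. With $h_i=f_i^\mu+a_i-\langle A_i^T\lambda,\cdot\rangle$, define

$$\psi_i(x_i)=\frac{h_i(\hat x_i+Dx_i)-\min h_i}{\Gamma},\qquad\varphi_i(x_i)=\frac{(g_i-a_i)(\hat x_i+Dx_i)}{\Gamma},$$

$$\pi(u)=\frac{\Lambda\|v\|+\langle\lambda,v\rangle}{\Gamma},\qquad\text{where }v=A\hat x-b+L_ADu .$$

These functions are convex and nonnegative, and

$$\hat F(x):=\frac{F_\mu(\hat x+Dx)-\underline F}{\Gamma}=\psi(x)+\varphi(x)+\pi(\bar Ax),\qquad\hat F(0)=1.\tag{6}$$

The function $\psi$ is $8$-strongly convex, with minimum $0$ and $\psi(0)\le1$. The gradient of $\varphi$ is $8N_L^2$-Lipschitz, so $\|\nabla\varphi\|^2\le16N_L^2\varphi$. Together with $\Gamma>\varepsilon/2$, this gives

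$$\psi(x)\le1\Rightarrow\|x\|\le1,\qquad\sqrt\varphi\text{ is }2N_L\text{-Lipschitz},\qquad\pi\text{ is }8N_A\text{-Lipschitz}.\tag{7}$$

Moreover, $\|\nabla\varphi_i\|\le G:=20\sqrt d\,N_L^2$ on $[-2,2]^d$.

### 2.3. Some Notations

Let $\chi=1$ if $N_A\le N_L$, and $\chi=0$ otherwise. We set

$$p=Q^{-2/d},\quad\xi=\frac1{1000m},\quad\delta=\frac{\xi}{2\sqrt d\,G},\quad\beta=(d+1)\log\frac2\delta,\quad\eta=\frac1{24\beta},$$

$$M=\Big\lceil\frac{\log 6m}{\log(1+\eta)}\Big\rceil,\quad T=\big\lceil20M+3000pQ\sqrt{\beta M}\big\rceil,\quad\rho=\Big(\frac{3000N_A}{T}\Big)^2,\quad\zeta=\frac1{3\rho T^2}.$$

A *model* $\ell$ of $\varphi_i$ is the maximum of $0$ and finitely many tangent planes taken at points of $[-2,2]^d$. It is $G$-Lipschitz and satisfies $0\le\ell\le\varphi_i$. For $z=(x,r)\in\mathbb R^d\times\mathbb R$ and $\omega>0$, define

$$O(\ell)=\{(x,r)\in[-2,2]^{d+1}:r\ge\ell(x)-\xi\},$$

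$$B_\ell(z)=\sup_\theta\Big\{\langle\theta,z\rangle-\log\Big(4^{-d-1}\int_{O(\ell)}e^{\langle\theta,v\rangle}dv\Big)\Big\},\qquad\Phi_{\ell,\omega}(z)=\frac{\|x\|^2+\omega}{2-B_\ell(z)/\beta}.\tag{8}$$

We put $\Phi_{\ell,\omega}=+\infty$ where $B_\ell\ge2\beta$. The function $(x,s)\mapsto(\|x\|^2+\omega)/(2-s)$ is jointly convex and increasing in $s<2$. Hence $\Phi_{\ell,\omega}$ is closed and convex, and it is differentiable on its open domain.

**Lemma 1.** *(i) If $\|x\|\le1$ and $\ell(x)\le r\le1$, then $\Phi_{\ell,\omega}(x,r)\le\|x\|^2+\omega$.*

*(ii) Let $\ell'\ge\ell$ be models, $\omega'\ge\omega$ and $z=(x,r)\in\operatorname{dom}\Phi_{\ell,\omega}$. Then, for all $z'$,*

$$\Phi_{\ell',\omega'}(z')\ge\Phi_{\ell,\omega}(z)+\langle\nabla\Phi_{\ell,\omega}(z),z'-z\rangle .$$

*If $\ell'(x)\ge r+\xi$, then $(\|x\|^2+\omega)/(12\beta)$ may be added to the right-hand side.*

*Proof.* (i) The cube $(x,r)+[-\delta,\delta]^{d+1}$ lies in $O(\ell)$. Jensen's inequality on this cube gives $B_\ell(x,r)\le\beta$.

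(ii) Since $O(\ell')\subseteq O(\ell)$, we have $\Phi_{\ell',\omega'}\ge\Phi_{\ell,\omega}$, and the first claim follows from convexity.

If $\ell'(x)\ge r+\xi$, then $z\notin\operatorname{int}O(\ell')$. Let $\theta=\nabla B_\ell(z)$. By (F1) and (F2), replacing $O(\ell)$ by $O(\ell')$ multiplies the integral in (8) by at most $1-1/e<e^{-1/3}$. Thus

$$B_{\ell'}(z')\ge B_\ell(z)+\langle\theta,z'-z\rangle+\tfrac13 .$$

Insert this into the gradient inequality for $(x,s)\mapsto(\|x\|^2+\omega)/(2-s)$ at $s=B_\ell(z)/\beta$. Taking $\theta=0$ in (8) shows that $s\ge0$, so the derivative in $s$ is at least $(\|x\|^2+\omega)/4$. The second claim follows. □

## 3. Algorithm and Convergence Analysis

We now state the cutting-plane method of multipliers with a substitution (CMS). In the normalized variables, let $w=(x,r,u)$ with $r\in\mathbb R^m$, and put

$$\mathcal C=\Big\{w: r\ge0,\ \|u\|\le1,\ \psi(x)+\sum_{i=1}^mr_i+\pi(u)\le\tfrac12\Big\},\qquad E(w)=\bar Ax-u .$$

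The set $\mathcal C$ is compact and convex, and $\|E(w)\|\le2$ on it.

**Algorithm CMS.** Start with $\lambda=0$, the tangent planes $a_i$ of $g_i$ at $0$, and the minimizer $\hat x$ in (5). While $\Gamma>\varepsilon/2$, normalize as in Section 2.2 and perform the following *phase*. On termination, return $\hat x$.

*Step 1 (probing procedure).* Construct the models $\ell_i^1$ of Theorem 1 for all blocks in parallel. Set $\omega_i^1=1/m$ and $y^0=Y^0=0$.

*Step 2 (multiplier procedure).* For $t=1,\dots,T$, let

$$\Psi_t(w)=\|x\|^2+\|u\|^2+\sum_{i=1}^m\Phi_{\ell_i^t,\omega_i^t}(x_i,r_i),\qquad q_t(Y)=\min_{w\in\mathcal C}\{\Psi_t(w)+\langle Y,E(w)\rangle\}.\tag{9}$$

If $\mathcal C\cap\operatorname{dom}\Psi_t=\emptyset$, go to Step 4. Otherwise apply the accelerated gradient method, starting at $y^{t-1}$, to maximize

$$y\mapsto q_t(Y^{t-1}+y)-\frac{\|y-y^{t-1}\|^2}{2\rho}.\tag{10}$$

Stop at a point $y^t$ where the gradient has norm at most $\zeta$. Let $Y^t=Y^{t-1}+y^t$, and let $w^t$ be a minimizer in (9) at $Y^t$. The stopping condition reads

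$$\big\|E(w^t)-(y^t-y^{t-1})/\rho\big\|\le\zeta.\tag{11}$$

Make one sweep at $x^t$. Call $(i,t)$ *bad* if $\varphi_i(x_i^t)\ge r_i^t+\xi$, and *good* otherwise. For each bad pair, add the tangent plane at $x_i^t$ to the model and multiply the weight $\omega_i^t$ by $1+\eta$. Leave the other models and weights unchanged.

*Step 3 (substitution procedure).* Let $\bar w=(T+M)^{-1}\sum_tw^t$. For each bad pair, let $(\alpha_{it},x'_{it})$ be the pair that Theorem 1 assigns to $x_i^t$. Put $\tilde x_0=\bar x_0$ and

$$\tilde x_i=\frac1{T+M}\Big(\sum_{t:(i,t)\text{ good}}x_i^t+\sum_{t:(i,t)\text{ bad}}\frac{x'_{it}}{\alpha_{it}}\Big),\qquad i\ge1.\tag{12}$$

Let $x^+=\tilde x$ if $\chi=1$, and $x^+=\bar x$ if $\chi=0$. The new $\hat x$ is the better of $\hat x$ and $\hat x+Dx^+$ for $F_\mu$.

*Step 4 (lower bound).* Let $\check g_i\le g_i$ be $a_i$ plus $\Gamma$ times the last model, expressed in the original variables. Use the accelerated gradient method to maximize

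$$q(\lambda')=\min_x\{f^\mu(x)+\check g(x)-\langle\lambda',Ax-b\rangle\}\tag{13}$$

over $\|\lambda'\|\le\Lambda$ to accuracy $\Gamma/4$. By the subdifferential sum rule, the $\check g_i$ have affine minorants $a_i'$ that give the same minimum in (13) at the resulting $\lambda'$. Replace $(\lambda,a)$ by $(\lambda',a')$ if this increases $\underline F$.

Once $A^TY$ is known, problem (9) is separable except for the scalar inequality in $\mathcal C$. Problem (13) is fully separable.

The analysis has three parts:

1. Show that a point at which the model is inaccurate can be repaired by a small displacement.
2. Show that each block is bad only a few times.
3. Deduce that every phase contracts the gap.

### 3.1. Accuracy of the Probing Procedure

We approximate sublevel sets only on the facets of dyadic cubes. These sections have dimension $d-1$, which is the source of the exponent $(d-2)/2$.

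**Theorem 1.** *For each $i\ge1$, one can construct a model $\ell_i^1$ with the following property from $O(p^{-(d-2)/2}\mathcal L^3)$ evaluations of $\varphi_i$ and $\nabla\varphi_i$. If $\|x\|\le1$ and $(\chi\psi_i+\ell_i^1)(x)\le1$, then one can find, without further evaluations, $\alpha\in[\frac12,1]$ and $x'$ such that*

$$\|x'-\alpha x\|\le p\|x\|+2\sqrt d\,\delta,\qquad(\chi\psi_i+\varphi_i)(x')\le1.1\,(\chi\psi_i+\ell_i^1)(\alpha x)+3\xi.\tag{14}$$

*Here $\chi\psi_i$ means the zero function when $\chi=0$.*

*Proof.* We omit the index $i$. First add the tangent plane at $0$. Then consider all triples $(S,\gamma,c)$ of the following kind:

- $S$ is a facet of $[-s,s]^d$, where $s=2^j\delta\le1$ for an integer $j\ge0$.
- $\gamma=1.1^{j'}\xi\le1.1$ for an integer $j'\ge0$.
- $c$ belongs to a fixed $(s\sqrt p/2)$-net of the sphere $\Sigma_S\subset\operatorname{aff}S$ of radius $2\sqrt d\,s$ about the center of $S$.

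The sphere has dimension $d-2$, so there are $O(p^{-(d-2)/2}\mathcal L^2)$ triples.

For each triple, define the closed convex function

$$\psi_S(y)=\min\{\chi\psi(u):u\in S,\ \|u-y\|_\infty\le\delta\}.$$

Start with $\varrho=\infty$. With $\ell$ denoting the current model, maintain the convex set

$$P=\{y:\psi_S(y)+\ell(y)\le\gamma+\xi,\ \|y-c\|\le\varrho\}\subseteq[-2,2]^d .$$

While $\operatorname{vol}P\ge(2\delta)^d$, evaluate $\varphi$ at the centroid $y$ of $P$ and add the tangent plane. If $\psi_S(y)+\varphi(y)\le\gamma+\xi$, also set $\varrho=\|y-c\|$ and record a point $u$ attaining $\psi_S(y)$. In both cases $y$ is not interior to the new $P$. By (F1), the loop ends after $O(\mathcal L)$ evaluations. Every recorded point satisfies $(\chi\psi+\varphi)(u)\le\gamma+2\xi$.

Let $\ell^1$ be the model after all triples have been treated. Suppose that $v\in S$ and $(\chi\psi+\ell^1)(v)\le\gamma$. The whole cube $v+[-\delta,\delta]^d$ satisfies the first inequality defining the final $P$. By the volume bound, some point of this cube violates the second. Hence some recorded point satisfies

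$$\|u-c\|\le\|v-c\|+2\sqrt d\,\delta.\tag{15}$$

Now let $x$ be as in the statement. If $\|x\|_\infty\le\delta$, take $\alpha=1$ and $x'=x$. Then (14) follows from $\ell^1(0)=\varphi(0)$ and the Lipschitz bound $G$.

Otherwise, take the largest admissible $s\le\|x\|_\infty$ and put $\alpha=s/\|x\|_\infty$. The point $v=\alpha x$ lies on a facet $S$. By convexity, $(\chi\psi+\ell^1)(v)\le1$. Let $\gamma$ be the smallest admissible level that is at least this value. Then $\gamma\le1.1(\chi\psi+\ell^1)(v)+\xi$.

Let $U$ be the convex hull of all points recorded for $(S,\gamma)$, and let $x'$ be the projection of $v$ onto $U$. The second inequality in (14) follows from convexity.

For the first inequality, suppose that $h=\|v-x'\|>0$ and put $\nu=(v-x')/h$. The ray from $v$ in direction $\nu$ meets $\Sigma_S$ at distance at least $s$ from $v$. Choose a net point $c$ within $s\sqrt p/2$ of the meeting point. Then $\tau:=\langle c-v,\nu\rangle\ge s/2$, and

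$$\|v-c\|\le\sqrt{\tau^2+ps^2/4}\le\tau+ps .$$

On the other hand, every $u\in U$ satisfies $\|u-c\|\ge\langle c-u,\nu\rangle\ge\langle c-x',\nu\rangle=\tau+h$. By (15), $h\le ps+2\sqrt d\,\delta$. Since $s\le\|x\|$, the proof is complete. □

### 3.2. A Potential Inequality

Let $\ell_i$ denote the models at the end of Step 2. The main case is

$$\min_x\{\psi(x)+\ell(x)+\pi(\bar Ax)\}\le\tfrac12.\tag{16}$$

**Theorem 2.** *If (16) holds, then Step 2 performs all $T$ iterations, each block is bad at most $M$ times, and*

$$\sum_{(i,t)\ \mathrm{bad}}\|x_i^t\|^2\le72\beta,\qquad8N_A\|\bar A\bar x-\bar u\|\le0.01.\tag{17}$$

*Proof.* Let $x^\circ$ attain the minimum in (16). Put $r_i^\circ=\ell_i(x_i^\circ)$ and $u^\circ=\bar Ax^\circ$. By (7), $w^\circ\in\mathcal C$, and $E(w^\circ)=0$. Write $W_t=\sum_i\omega_i^t$. The models increase with $t$, so Lemma 1(i) gives

$$\Psi_t(w^\circ)\le3+W_t\tag{18}$$

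for every index reached. In particular, Step 2 does not end early, and (18) holds for $t\le T+1$.

Let $s_t$ be the sum of $\|x_i^t\|^2+\omega_i^t$ over the blocks that are bad at time $t$. The first-order optimality condition for $w^t$ and Lemma 1(ii) give

$$\Psi_{t+1}(w)+\langle Y^t,E(w)\rangle\ge q_t(Y^t)+\frac{s_t}{12\beta},\qquad\forall w\in\mathcal C.\tag{19}$$

For $t<T$, take $w=w^{t+1}$. The left-hand side then equals $q_{t+1}(Y^{t+1})-\langle y^{t+1},E(w^{t+1})\rangle$. For $t=T$, take $w=w^\circ$. Summing, and using (18) and $q_1(Y^1)\ge\langle y^1,E(w^1)\rangle$, we obtain

$$\sum_{t=1}^T\langle y^t,E(w^t)\rangle+\frac1{12\beta}\sum_{t=1}^Ts_t\le3+W_{T+1}.\tag{20}$$

By (11), $\|y^t\|\le3\rho t$, and therefore

$$\sum_t\langle y^t,E(w^t)\rangle\ge\frac1\rho\sum_t\langle y^t,y^t-y^{t-1}\rangle-3\rho T^2\zeta\ge\frac{\|y^T\|^2}{2\rho}-1 .$$

The weight update gives $\sum_{\rm bad}\omega_i^t=(W_{T+1}-1)/\eta=24\beta(W_{T+1}-1)$. Substituting both relations into (20) yields

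$$\frac{\|y^T\|^2}{2\rho}+\frac1{12\beta}\sum_{\rm bad}\|x_i^t\|^2+W_{T+1}\le6.\tag{21}$$

A block that is bad $j$ times has final weight $(1+\eta)^j/m\le6$, so $j\le M$. The first bound in (17) also follows from (21). Finally, summing (11) gives

$$\|\bar A\bar x-\bar u\|\le\frac{\|y^T\|}{\rho T}+\zeta\le\frac{\sqrt{12}}{3000N_A}+\zeta,$$

which proves the second bound. □

### 3.3. Contractive Property

**Theorem 3.** *Every phase of Algorithm CMS replaces $\Gamma$ by a gap of at most $3\Gamma/4$.*

*Proof.* By the minimax theorem, the maximum of (13) over $\|\lambda'\|\le\Lambda$ equals $\underline F$ plus $\Gamma$ times the minimum in (16). If (16) fails, Step 4 therefore increases $\underline F$ by at least $\Gamma/4$. It remains to show that (16) implies $\hat F(x^+)\le3/4$.

Fix $i\ge1$, and write $H_i=\chi\psi_i+\varphi_i$ and $c_{it}=\chi\psi_i(x_i^t)+r_i^t\le\frac12$. Since $(x_i^t,r_i^t)\in O(\ell_i^t)$, we have $(\chi\psi_i+\ell_i^1)(x_i^t)\le c_{it}+\xi$. Thus Theorem 1 applies to $x_i^t$.

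For a good pair, $H_i(x_i^t)\le c_{it}+\xi$. For a bad pair, (14) and convexity give

$$\alpha_{it}^{-1}H_i(x'_{it})\le1.1\big[c_{it}+(\alpha_{it}^{-1}-1)H_i(0)\big]+8\xi .$$

By Theorem 2, $M-\sum_{t:\,\rm bad}(\alpha_{it}^{-1}-1)\ge0$. Assigning this weight to the point $0$ makes (12) a convex combination. Hence

$$(T+M)H_i(\tilde x_i)\le1.1\Big[\sum_tc_{it}+MH_i(0)\Big]+8\xi T .$$

Sum over $i$, and apply Jensen's inequality at $\bar w$ to $\psi_0$, to $\pi$ and, when $\chi=0$, to the other $\psi_i$. Using $w^t\in\mathcal C$, (6) and $T\ge20M$, we get

$$\psi(x^+)+\varphi(\tilde x)+\pi(\bar u)\le1.1\,\frac{T/2+M}{T+M}+8m\xi\le0.6.\tag{22}$$

Next, (14), Theorem 2 and the Cauchy–Schwarz inequality give

$$\|\tilde x-\bar x\|\le\frac2T\Big(p\sqrt{72\beta M}+2M\sqrt{dm}\,\delta\Big)\le\frac1{100Q}.\tag{23}$$

If $\chi=1$, then $Q=N_A$ and $x^+=\tilde x$. By (7), (17), (22) and (23),

$$\hat F(x^+)\le0.6+8N_A\big(\|\bar A\bar x-\bar u\|+\|\tilde x-\bar x\|\big)\le0.69 .$$

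If $\chi=0$, then $Q=N_L$ and $x^+=\bar x$. By (7) and (23), $\sqrt{\varphi(\bar x)}\le\sqrt{\varphi(\tilde x)}+0.02$. Since $\varphi(\tilde x)\le1$, this gives $\varphi(\bar x)\le\varphi(\tilde x)+0.05$. Therefore $\hat F(x^+)\le0.6+0.05+0.01<3/4$. □

## 4. Iteration Complexity

**Theorem 4.** *Let $d\ge2$, and let (1) satisfy the assumptions of Section 1. With its explicit subproblems solved exactly, Algorithm CMS returns an $\varepsilon$-solution after*

$$O\big(Q^{1-2/d}\mathcal L^4\big)\ \text{sweeps}\qquad\text{and}\qquad O\big(N_A\mathcal L^4\big)\ \text{products}.$$

*Proof.* We first bound the initial gap. By the KKT conditions, the initial function $f^\mu+a$ has the subgradient

$$A^T\lambda^*-\nabla g(x^*)+\nabla g(0)+\mu x^*$$

at $x^*$. Strong convexity and (2) then give $\|\hat x-x^*\|\le R(N_A+N_L^2)$. The initial gap is at most $\frac L2\|\hat x\|^2+\Lambda L_A\|\hat x-x^*\|$, which is $\varepsilon$ times a quantity polynomially bounded in $N_A$ and $N_L$. By Theorem 3, there are $O(\mathcal L)$ phases.

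We have $\beta=O(\mathcal L)$, $M=O(\mathcal L^2)$ and

$$p^{-(d-2)/2}=pQ=Q^{1-2/d}.$$

Thus $T=O(Q^{1-2/d}\mathcal L^2)$. In each phase, Step 1 uses $O(Q^{1-2/d}\mathcal L^3)$ sweeps, Step 2 uses at most $T$, Step 3 uses one, and Step 4 uses none. This proves the first bound.

The function $\Psi_t$ is $2$-strongly convex in $(x,u)$, and the linear map $E$ has norm at most $\sqrt2$. Hence $q_t$ has a $1$-Lipschitz gradient, and each evaluation of this gradient costs two products. Problem (10) has condition number at most $1+\rho$, and its initial gradient has norm at most $2$. By (F3), Step 2 uses

$$O\big(T\sqrt{1+\rho}\,\mathcal L\big)=O\big((T+N_A)\mathcal L\big)=O(N_A\mathcal L^3)$$

products. The gradient of (13) is $(L_A^2/\mu)$-Lipschitz, so Step 4 uses $O(1+\Lambda L_A/\sqrt{\mu\Gamma})=O(N_A)$ products. The other operations of a phase use $O(1)$ products. □

## 5. Lower Bounds

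In this section the method knows $A$, $b$ and all $f_i$, and may compute with them without restriction. The symbols $T$, $p$, $q$ and $\alpha$ are given new meanings.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $d\ge3$, let $T\ge1$ be an integer, and let $L,L_A,\Lambda,R,\varepsilon>0$ satisfy $Q\ge CT^{d/(d-2)}$. There is a finite family of problems (1) satisfying (2), with $m\le CT^{10}$ and common data $A,b,f_0,\dots,f_m$, such that every randomized method making $T$ sweeps fails, on some member, to return an $\varepsilon$-solution with probability at least $3/4$. Here $f_0$ is the indicator of a polytope in $\mathbb R^{md}$. The statement remains true if each evaluation also returns a proximal point of $g_i$ at the query, with any scalar step size.*

### 5.1. Construction of the Problems

Choose $J=256T+1$, and choose $p$ and powers of two $K,k,q$ as follows:

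$$256T\le K<512T,\qquad p=\tfrac19K^{-2/(d-2)},$$

$$384J^2/p\le k<768J^2/p,\qquad16J^2k\le q<32J^2k .$$

*Directions.* A maximal $3\sqrt p$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $K$ points, by comparison of volumes. Lifting to a hemisphere gives unit vectors $e_1,\dots,e_K\in\mathbb R^{d-1}$ at mutual distance at least $3\sqrt p$. Let

$$D_a=\{u:\langle e_a,u\rangle\ge(1-p)\|u\|\}.$$

A unit vector in $D_a$ is within $\sqrt{2p}$ of $e_a$. Hence distinct cones $D_a$ meet only at $0$.

*Blocks and tables.* There are $m=2kq=O(T^{10})$ blocks, indexed by $(j,y,s)\in[k]\times\mathbb F_q\times\{0,1\}$. A *cell* is a triple $(j,y,a)\in[k]\times\mathbb F_q\times[K]$. A *table* $Z$ assigns a bit to each cell. It defines the cones

$$\mathcal K_{j,y,s}=\{(\tau,u)\in\mathbb R\times\mathbb R^{d-1}:\|u\|\le\tau,\ \langle e_a,u\rangle\le(1-p)\tau\text{ whenever }Z(j,y,a)\ne s\}.$$

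Let $\mathcal K$ be their product, and put $g_i=\frac L2\operatorname{dist}^2(\cdot,\mathcal K_i)$. These functions are convex with $L$-Lipschitz gradients.

*Vertices.* A *vertex* is a polynomial $\sigma$ of degree at most $3$ over $\mathbb F_q$. Fix distinct elements $\alpha_1,\dots,\alpha_k,\alpha_1',\dots,\alpha_k'$ of $\mathbb F_q$ and a map $\mathbb F_q\to[K]$ with fibers of equal size. Let $a_j(\sigma)$ be the image of $\sigma(\alpha'_j)$ under this map. The $j$th cell of $\sigma$ is $(j,\sigma(\alpha_j),a_j(\sigma))$.

Two distinct vertices agree at no more than three of the $\alpha_j$. For a uniformly random vertex, the $k$ pairs $(\sigma(\alpha_j),a_j(\sigma))$ are uniform and pairwise independent.

*Code.* Fix a binary linear code $\mathcal G$ of length $n=k+4\log_2q$ whose distance and dual distance both exceed $n/10$. A random subspace of dimension $\lfloor n/2\rfloor$ has this property with positive probability, because at most $2^{0.47n}$ words have weight at most $n/10$. Write a codeword as $(c,\sigma)$, where $c\in\{0,1\}^k$ and $\sigma$ is a vertex. Our parameters satisfy $4\log_2q\le k/32$, so:

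- **(C1)** The $c$-parts of distinct codewords differ in at least $k/16$ positions.
- **(C2)** For a uniformly random codeword, $\sigma$ and any $k/32$ or fewer bits of $c$ are jointly uniform.

*Walks.* A *walk* is a sequence of codewords $(c_t,\sigma_{t+1})$, $t=1,\dots,J$, with the convention $\sigma_1=0$. Its *vector* in $\mathbb R^{md}$ is the sum, over $t\le J$ and $j\le k$, of the vectors $(1,e_{a_j(\sigma_t)})$ placed in the blocks $(j,\sigma_t(\alpha_j),c_{tj})$. Let $\mathcal X_0$ be the convex hull of all walk vectors, multiplied by $R/(2\sqrt{Jk})$. We consider

$$\min\Big\{\sum_{i=1}^mg_i(x_i)\ \Big|\ \frac{L_A}{\sqrt2}\big(x_0-(x_1,\dots,x_m)\big)=0,\ x_0\in\mathcal X_0\Big\}.\tag{24}$$

A walk is *simple* if $\sigma_t(\alpha_j)\ne\sigma_{t'}(\alpha_j)$ for all $j$ and all $t<t'\le J$. An *instance* consists of a simple walk, called the true walk, and a table that carries $c_t$ on the cells of $\sigma_t$ for every $t\le J$.

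The vector of the true walk belongs to $\mathcal K$ and has squared norm $2Jk$. Thus (24) has optimal value $0$ and satisfies (2) with $\lambda^*=0$.

**Lemma 2.** *The answer to a query is determined by at most one cell of the table. This cell depends only on the block and the query point.*

*Proof.* The value, gradient and proximal points of $g_i$ at $z=(\tau,u)$ are determined by the projection of $z$ onto $\mathcal K_i$. The projection onto the circular cone $\{\|u\|\le\tau\}$ has a $u$-part that is a nonnegative multiple of $u$. If $u$ lies in no set $D_a\setminus\{0\}$, this projection belongs to $\mathcal K_i$ for every table, and no cell is needed.

Suppose that $u\in D_a\setminus\{0\}$. Let $\mathcal K'\supseteq\mathcal K_i$ be the circular cone, cut by the $a$th inequality if that inequality is present. Let $(\tau',u')$ be the projection of $z$ onto $\mathcal K'$. Either it equals the projection onto the circular cone, or $\langle e_a,u'\rangle=(1-p)\tau'\ge(1-p)\|u'\|$. In both cases $u'\in D_a$, so all the other inequalities hold. Hence $(\tau',u')$ is also the projection onto $\mathcal K_i$. □

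**Lemma 3.** *If $x_0\in\mathcal X_0$ is a convex combination in which the true walk has weight at most $1/2$, then $\operatorname{dist}(x_0,\mathcal K)\ge pR/(200J)$.*

*Proof.* For each $(t,j)$, apply the functional $(\tau,u)\mapsto\langle e_{a_j(\sigma_t)},u\rangle-(1-p)\tau$ to the block $(j,\sigma_t(\alpha_j),1-c_{tj})$. Let $V$ be the sum of these functionals. Then $V\le0$ on $\mathcal K$. The $Jk$ blocks are distinct, so $\|V\|\le\sqrt{2Jk}$.

Evaluate $V$ on the vector of any walk $(c'_{t'},\sigma'_{t'+1})_{t'}$, and group the terms by pairs $(t,t')$. If $\sigma'_{t'}=\sigma_t$, the pair contributes $p$ times the Hamming distance between $c'_{t'}$ and $c_t$. Otherwise at most three positions contribute, each at least $-2$. Thus $V\ge-6J^2$.

If the walk is not the true one, let $t$ be the first index at which the codewords differ. Then $\sigma'_t=\sigma_t$, and (C1) gives $V\ge pk/16-6J^2$. Before scaling, the convex combination therefore satisfies

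$$V\ge pk/32-6J^2\ge pk/64 .$$

Dividing by $\sqrt{2Jk}$ and multiplying by $R/(2\sqrt{Jk})$ proves the claim. □

### 5.2. Proof of Theorem 5

An $\varepsilon$-solution of (24) has $x_0\in\mathcal X_0$ and

$$\operatorname{dist}(x_0,\mathcal K)\le\sqrt{\frac{2\varepsilon}L}+\frac{\sqrt2\,\varepsilon}{\Lambda L_A}\le\frac{3R}{Q-1}.$$

Since $J/p\le9\cdot257\cdot512^2\,T^{d/(d-2)}$, this is less than $pR/(200J)$ when $C$ is large. Fix a representation of every point of $\mathcal X_0$ as a convex combination of walks. By Lemma 3, a successful output must give the true walk weight greater than $1/2$.

Consider a deterministic method. Divide each sweep into $256$ segments of $m/256$ visits, so that there are $J-1$ segments. By Lemma 2, each visit reads at most one cell. We generate an instance while the method runs, starting from a table of independent uniform bits.

Stage $t<J$ takes place just before segment $t$, after the order of the current sweep has been chosen. Stage $J$ takes place after the output. At stage $t$, let $I_t$ be the set of positions whose cells of $\sigma_t$ have already been read. Draw $(c_t,\sigma_{t+1})$ uniformly among the codewords that agree with the table on these cells, and write $c_t$ on the cells of $\sigma_t$.

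At stage $t<J$, call a cell $(j,y,a)$ *exposed* if it has been read or if a block $(j,y,s)$ is visited in segment $t$. Abort if more than $k/32$ cells of $\sigma_{t+1}$ are exposed. Abort also if $\sigma_{t+1}(\alpha_j)=\sigma_{t'}(\alpha_j)$ for some $j$ and some $t'\le t$.

As long as there is no abort, $|I_t|\le k/32$. By (C2), the draw is then well defined, and $\sigma_{t+1}$ is uniform conditionally on the past. At most $mT+Km/256$ cells are exposed, so the expected number of exposed cells of $\sigma_{t+1}$ is at most

$$\frac{mT+Km/256}{qK}\le\frac k{64}.$$

By pairwise independence and Chebyshev's inequality, this number exceeds $k/32$ with probability at most $64/k$. The total probability of an abort is therefore at most $64J/k+J^2k/q\le1/8$.

The output gives weight greater than $1/2$ to at most one walk. The vertex $\sigma_{J+1}$ is drawn afterwards, so the true walk equals that walk with probability at most $q^{-4}$. Thus, with probability at least $3/4$, there is no abort and the output is unsuccessful. No cell changes after it has been read, so in this event the run is the actual run on the final instance.

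It remains to count instances. Let $n_c=kqK$ be the number of cells. A given instance determines the run and the sets $I_t$. To generate this instance, the initial table must agree with it outside the $Jk$ cells of the walk and at the positions $I_t$. By (C2), the required draw at stage $t$ then has probability $2^{|I_t|}/|\mathcal G|$. The instance is therefore generated without an abort with probability at most

$$2^{-(n_c-Jk)-\sum_t|I_t|}\prod_{t=1}^J\frac{2^{|I_t|}}{|\mathcal G|}=\frac1{2^{n_c-Jk}|\mathcal G|^J}.$$

The denominator is at least the number of instances. Hence every deterministic method fails on at least three quarters of the instances. Averaging over the random choices of a randomized method completes the proof. □

### 5.3. Simultaneous Optimality

Nemirovsky [12] proved the following for an absolute constant $c>0$. For every deterministic method making $k\ge1$ products, there is a system $Ax=b$ with $O(k)$ unknowns, $\|A\|\le L_A$ and a solution of norm at most $R$, on which the output satisfies $\|Ax-b\|\ge cL_AR/k$. Such a system is an instance of (1) with scalar blocks, zero objective and $\lambda^*=0$. Combining this with Theorems 4 and 5 gives the following result.

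**Corollary 1.** *Fix $d\ge3$, and consider problems (1) satisfying (2), with $m$ allowed to grow polynomially in $N_A$. For large $Q$, every deterministic method that always returns an $\varepsilon$-solution needs $\Omega(Q^{1-2/d})$ sweeps in the worst case, and $\Omega(N_A)$ products in the worst case. Algorithm CMS attains both bounds at once, up to a factor $O(\mathcal L^4)$.*

## 6. Conclusion

For problem (1) with smooth terms of at most $d$ variables, $d\ge2$ fixed, we have determined the number of gradient sweeps needed up to polylogarithmic factors. It is $\min\{N_A,N_L\}^{1-2/d}$, and a splitting method attains it together with the nearly optimal number $N_A$ of matrix products.

These results concern oracle counts. The constants in the upper bound grow at least exponentially with $d$, the subproblems involve entropic barriers in dimension $d+1$, and we have not tested the method numerically. Our lower bound on sweeps uses a large explicit block, and we have not proved it over the full parameter range for problems in which every block is small.
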